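# Sharp Worst-Case Bounds on the Advantage of Timing Subthreshold Inputs in Threshold Networks with Nonlinear Opinion Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Nonlinear Opinion Dynamics (NOD) relaxation of the Linear Threshold Model, inputs too weak to activate any isolated agent can trigger a cascade, and the outcome depends on their timing. We determine how much can be gained by timing. We consider strongly connected networks of $n$ agents whose neutral state is linearly stable and whose individual tipping points lie at opinion values of at most $1/6$. Triggering means that at least one agent activates. On undirected networks, we prove that no agent-by-agent rearrangement in time of nonnegative subthreshold inputs beats synchronized delivery by more than a factor $O((\log n)^{3/2})$ in amplitude. Under weak social coupling the factor is $O(\sqrt{\log n})$. The constants are independent of the weights, thresholds and waveforms, and both orders are attained by delayed square pulses. On directed networks, the largest gain from delaying square pulses lies between $n-1$ and $n$.

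## I. Introduction

The Linear Threshold Model (LTM) describes how an established behavior spreads through a group [1]–[4], but it does not describe how the first individual comes to adopt it. Belaustegui, Sinhmar, Kong, Hein and Leonard [5] opened this question to analysis by embedding the LTM in Nonlinear Opinion Dynamics (NOD) [6]. In their relaxation, agents exchange graded signals before they activate, so a group can respond to a stimulus that none of its members would respond to alone. In their simulations, simultaneous subthreshold pulses produce a cascade, while the same pulses with random delays do not. They leave the formal study of subthreshold inputs and of their temporal structure open.

This experiment suggests that synchrony is the most effective way to stimulate a group. If so, one test with synchronized inputs would certify a network against every schedule. However, signals take time to travel, and inputs that start at different times can arrive together. The excess is then amplified by nonlinear self-reinforcement, possibly at many agents and on many time scales. We ask how large this advantage can be.

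Cascades triggered by distributed inputs in NOD were studied in [7], [8], and least-cost static interventions in the LTM in [9]. Pulses that tip a single saddle-node are analyzed in [10]. Mathematically, the closest work concerns solvability criteria for superlinear equations with a given source [11]–[13]. We use a network form of the criterion of Brezis and Cabré [12]. Such criteria treat one source at a time and do not compare schedules. Rearrangement in time for the linear heat equation is discussed in [14]. For random walks on graphs, Norris, Peres and Zhai [15] prove $\sum_y\sup_t p^t(x,y)=O(\log n)$, which can be read as a bound on the linear response to optimally delayed equal impulses. We borrow their use of an $\ell^p$ estimate with exponent tuned to $\log n$, and they also obtain $\sqrt{\log n}$ effects from trees. To our knowledge, the corresponding nonlinear question has not been addressed.

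For relaxations with a linearly stable neutral state and tipping points at most $1/6$, this paper makes the following contributions.

i) On every undirected network, if a synchronized subthreshold input activates no agent, then neither does any of its rearrangements in time after division by $C(\log n)^{3/2}$. Here $C$ is an absolute constant. Under weak coupling, $C\sqrt{\log n}$ suffices (Theorem 1).

ii) Both orders are optimal (Theorem 2). In particular, staggered pulses can beat synchrony by an unbounded factor even when identical agents on a 3-regular graph receive identical pulses.

iii) On directed networks, the largest gain from delaying square pulses is between $n-1$ and $n$ (Theorem 3).

iv) On a complete graph, delays can raise the amplitude needed for a cascade by a factor $n/16$ (Proposition 2). On undirected networks, timing can therefore hinder a cascade far more than it can help.

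Section II fixes notation, and Section III defines the timing gain and relates cascades to blow-up. Section IV proves the upper bounds and Section V shows that they are attained. Section VI treats the two effects of order $n$, and Section VII concludes.

## II. Notation

**Vectors and matrices:** Inequalities are entry-wise. So are products, squares, square roots, absolute values and positive parts $(\cdot)_+$ of vectors. The all-ones vector is $\mathbf 1$, the coordinate vectors are $e_j$, and $\|\cdot\|_\infty$ of a matrix is its largest absolute row sum. A *Z-matrix* has nonpositive off-diagonal entries.

**Responses:** For a Z-matrix $M$, put $P_t:=e^{-tM}\ge0$ and $(\mathcal Gg)(t):=\int_0^tP_s\,g(t-s)\,ds$. Functions of time vanish for $t<0$.

**Constants:** $C$ and $c$ are positive absolute constants that may change from line to line. Logarithms are natural, and $n\ge2$.

## III. The NOD Relaxation with Time-Varying Inputs

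### A. Model Definition and the Timing Gain

An LTM instance consists of an irreducible matrix $A\ge0$ of size $n$ with zero diagonal and of thresholds $\tau_i>0$. Following [5], choose $k\ge1$ and $\gamma>0$ such that $a_i:=2\sqrt{\gamma k\tau_i}<1$, and set $\mu_i:=1-a_i$. The NOD relaxation, started at rest, is

$$\dot z=-z+\operatorname{sat}\big(\mu z+kz^2+\gamma Az+b(t)\big),\qquad z(0)=0,\tag{1}$$

where $\operatorname{sat}$ clips each entry to $[0,1]$. An isolated agent tips at the input $b_i^*=a_i^2/(4k)$ and the opinion $z_i^*=a_i/(2k)$. The linearization at the neutral state is $-M$, where

$$M:=\operatorname{diag}(a)-\gamma A .$$

**Definition 1.** A relaxation is *admissible* if $-M$ is Hurwitz and $z_i^*\le1/6$ for all $i$. It is *undirected* if $A=A^T$, and *weakly coupled* if $M\mathbf 1\ge0$.

The condition $z_i^*\le1/6$ holds whenever $k\ge3$. It also holds whenever $b_i^*\le1/36$, as in the delay experiment of [5], where $b_i^*\approx0.02$. Weak coupling means $\gamma\le4k\tau_i/(A\mathbf 1)_i^2$ for all $i$. This includes the range of $\gamma$ for which [5] proves equivalence with the LTM.

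An *input* is a bounded measurable function $b:[0,\infty)\to[0,\infty)^n$ with compact support. It is *subthreshold* if $b(t)\le b^*$ for all $t$, and it *triggers* if $z_i(t)\to1$ for some $i$. Its *synchronization* $b^\downarrow$ is obtained by rearranging each entry in nonincreasing order:

$$b_i^\downarrow(t):=\inf\{s\ge0:\operatorname{Leb}\{b_i>s\}\le t\}.$$

Each agent thus receives the same values for the same durations, with the strongest first. If each $b_i$ is a square pulse, synchronization sets all delays to zero.

**Definition 2.** The *timing gain* $\Gamma$ is the supremum of all $g\ge1$ for which there is a subthreshold input $b$ such that $b/g$ triggers and $b^\downarrow$ does not. The *delay gain* $\Gamma_{\rm del}\le\Gamma$ is the same supremum over inputs that give each agent one square pulse, with a common duration and arbitrary heights and delays. An empty supremum is taken to be $1$.

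### B. Cascades as Finite-Time Blow-Up

Removing the saturation from (1) and writing $x=kz$, $f=kb$ gives

$$\dot x=-Mx+x^2+f(t),\qquad x(0)=0,\tag{2}$$

or equivalently $x=\mathcal G(x^2+f)$. We call a bounded measurable $f\ge0$ *safe* if the solution of (2) exists for all time. Both systems are cooperative, so the comparison principle applies [17]. In particular, $f$ is safe if (2) has a global nonnegative supersolution.

**Lemma 1.** *In an admissible relaxation, a subthreshold input $b$ triggers if and only if $kb$ is not safe. If $kb$ is safe, then $x\le a$.*

*Proof.* We have $\dot x_i\ge x_i(x_i-a_i)$, so $x_i>a_i$ forces blow-up. If $kb$ is safe, comparison gives $z\le x/k\le a/k\le\mathbf 1/3$, and $b$ does not trigger.

Conversely, suppose that $b$ does not trigger. Since $\dot z_i\ge\min\{1-z_i,\ z_i(kz_i-a_i)\}$, we must have $z_i\le a_i/k\le1/3$ at all times. Hence $\mu_iz_i+kz_i^2\le z_i$. Also $b_i\le a_iz_i^*/2\le1/12$.

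Suppose the $i$th argument of $\operatorname{sat}$ exceeds $1$ at time $t$. Then $\gamma(Az(t))_i\ge\sigma:=11/12-z_i(t)\in(0,1)$. Since $\dot z\ge-z$, the social input at time $t+s$ is at least $\sigma e^{-s}$. It follows that

$$z_i(t+1)\ge e^{-1}(z_i(t)+\sigma)=\frac{11}{12e}>\frac13,$$

a contradiction. So saturation never occurs, and $kz$ is a global solution of (2). ∎

The next proposition collects known principles in the form that we need. Parts (a) and (b) are the network version of the criterion in [12], and (d) is Kaplan's eigenfunction argument [18].

**Proposition 1.** *Let $M$ be an irreducible Z-matrix, let $f\ge0$ be bounded and not almost everywhere zero, and put $u:=\mathcal Gf$.*

*(a) If $f$ is safe, then $\mathcal G(u^2)\le u$.*

*(b) If $\mathcal G(u^2)\le u/4$, then $f$ is safe and $x\le2u$.*

*(c) The safe functions form a convex set.*

*(d) Let $f$ be safe, and let $v\ge0$, $v\ne0$ satisfy $M^Tv\le\sigma v$. Then $\sigma>0$ and $v^Tx(t)\le\sigma\|v\|_1$ for all $t$. In particular, $-M$ is Hurwitz.*

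*Proof.* (a) Let $t_0:=\inf\{t:\int_0^tf\neq0\}$. For $t>t_0$, irreducibility gives $0<u\le x$. Put $q:=u/x$ and $w:=u^2/x$. For all $i,j$ we have $w_j\ge2q_iu_j-q_i^2x_j$, with equality if $j=i$. Since $M$ is a Z-matrix,

$$(\dot w+Mw)_i\le2q_if_i-q_i^2(x_i^2+f_i)\le f_i-u_i^2 .$$

As $w\le u\to0$ when $t\downarrow t_0$, integration gives $0\le w\le u-\mathcal G(u^2)$.

(b) The iterates of $y\mapsto\mathcal G(y^2+f)$ starting from $0$ increase and stay below $2u$.

(c) A convex combination of solutions is a supersolution for the same combination of inputs.

(d) By Cauchy–Schwarz, $s:=v^Tx$ satisfies $\dot s\ge-\sigma s+s^2/\|v\|_1$. It is positive after $t_0$ and does not blow up, which gives both inequalities. For the last claim, take $v$ to be the left Perron vector of $-M$. ∎

## IV. Synchrony Is Nearly Optimal on Undirected Networks

Throughout this section the relaxation is admissible and undirected, so $M$ is positive definite. The resolvents

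$$G_\lambda:=(M+\lambda I)^{-1}=\int_0^\infty e^{-\lambda t}P_t\,dt$$

are nonnegative, commute, and decrease entry-wise in $\lambda$. They satisfy

$$G_\lambda-G_\nu=(\nu-\lambda)G_\nu G_\lambda .\tag{3}$$

We measure the transient amplification of the network by

$$\Omega:=\sup_{\lambda>0}\|\lambda G_\lambda\|_\infty .$$

The matrix $\lambda G_\lambda$ has spectral norm at most $1$ and tends to $I$ as $\lambda\to\infty$. Hence $1\le\Omega\le\sqrt n$. Under weak coupling $(M+\lambda I)\mathbf 1\ge\lambda\mathbf 1$, so $\Omega=1$. Put

$$K:=\sqrt{2+6\log n},\qquad L:=1+\log\Omega,\qquad J:=I+n^{-3}\mathbf 1\mathbf 1^T .$$

We will show that $\Gamma\le CKL$. The factor $K$ limits how sharply a signal can be focused within one time scale. The factor $L$ limits how many time scales can reinforce each other at one agent.

### A. Bounds on the Impulse Response

We use the following finite-dimensional case of a theorem of Liskevich and Perelmuter [16]. Let $Q$ be a Z-matrix with $Q\mathbf 1\ge0$ that is self-adjoint with respect to positive weights $\omega_i$, and let $p\ge2$. Then $e^{-\zeta Q}$ is a contraction of complex $\ell^p(\omega)$ whenever $|\arg\zeta|\le\arcsin(2\sqrt{p-1}/p)$.

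**Lemma 2.** *For $\nu>0$ and $t\in[1/(2\nu),1/\nu]$,*

$$\int_0^{1/\nu}P_s\,ds\le CG_{4\nu},\qquad \int_{1/(2\nu)}^{1/\nu}P_s\,ds\le C(G_{4\nu}-G_{8\nu}),\qquad P_t\le CK\nu^3JG_{4\nu}^3 .$$

*Proof.* The first two bounds hold because $e^{-4\nu s}$ and $e^{-4\nu s}-e^{-8\nu s}$ are bounded below on the respective intervals.

For the third, fix $j$ and put $B:=M+4\nu I$ and $h:=B^{-1}e_j>0$. The matrix $Q:=\operatorname{diag}(h)^{-1}B\operatorname{diag}(h)$ satisfies the hypotheses above with $\omega_i=h_i^2$. Apply the contraction to $\mathbf 1$ with $p=K^2$. Throughout the sector,

$$|(e^{-\zeta B}h)_i|\le h_i^{1-2/p}\|h\|_2^{2/p}\le n^{6/p}\max\{h_i,\ n^{-3}\|h\|_1\}\le e\,(Jh)_i .$$

The sector contains the disc of radius $s/K$ about any $s>0$. Since $e^{-sB}e_j=-\frac{d}{ds}e^{-sB}h$, Cauchy's estimate gives $e^{-sB}\le(eK/s)JB^{-1}$. Thus $P_s\le CK\nu JG_{4\nu}$ for $s\in[1/(4\nu),1/\nu]$.

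Now write $P_t=P_{t-s_1-s_2}P_{s_1}P_{s_2}$ with $s_1,s_2\in[0,1/(8\nu)]$. Apply the last estimate to the first factor, average over $s_1$ and $s_2$, and use the first bound of the lemma. ∎

### B. Consequences of a Safe Synchronized Input

Fix a nonzero input $f$ such that $f^\downarrow$ is safe. Let $x\le a$ be the solution driven by $f^\downarrow$, and let $u:=\mathcal Gf^\downarrow$. For the rest of this section, the rates $\lambda$ and $\nu$ range over the powers $2^j$, $j\in\mathbb Z$, including in all sums.

Write $\langle g\rangle_\lambda:=\lambda\int_0^\infty e^{-\lambda t}g(t)\,dt$ and define

$$\bar f_\lambda:=\langle f^\downarrow\rangle_\lambda,\qquad Y_\lambda:=\langle u\rangle_\lambda=G_\lambda\bar f_\lambda,$$

$$Z_\lambda:=\lambda G_{2\lambda}Y_\lambda=(G_\lambda-G_{2\lambda})\bar f_\lambda,\qquad \eta_\lambda:=n^{-3}\|\lambda G_\lambda^2Y_\lambda\|_1 .$$

The vector $Y_\lambda$ is the mean linear response over a time $1/\lambda$. Roughly, $Z_\lambda$ is the part of it that has spent that long in the network. Since $f^\downarrow$ is nonnegative and nonincreasing,

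$$\bar f_\lambda\le\bar f_\nu\le(\nu/\lambda)\bar f_\lambda\qquad(\nu\ge\lambda).\tag{4}$$

We have $Z_\lambda=O(\lambda)$ as $\lambda\to0$, while $Y_\lambda$ and $\lambda\eta_\lambda$ are $O(1/\lambda)$ as $\lambda\to\infty$. Together with part (d) of the next lemma, this makes all the series below converge.

**Lemma 3.** *For every $\lambda$:*

*(a) $G_\lambda\sum_{\nu\ge\lambda}Y_\nu^2/\nu\le2\pi Y_\lambda/\lambda$;*

*(b) $G_{2\lambda}(Z_\lambda^2)\le Z_\lambda$;*

*(c) $\big(\sum_{\nu<\lambda}Z_\nu\big)^2\le CL\sum_{\nu<\lambda}(Z_\nu^2+\nu Z_\nu)$;*

*(d) $\sum_\nu\eta_\nu\le4/n$.*

*Proof.* (a) The Laplace transform $\hat u$ is nonincreasing, and $\hat u(\nu)=Y_\nu/\nu$. Hilbert's inequality [19] states that $\int_0^\infty\hat g^2\le\pi\int_0^\infty g^2$. Applied to $g=e^{-\lambda t/2}u$, it gives

$$\sum_{\nu\ge\lambda}\nu\,\hat u(\nu)^2\le2\int_{\lambda/2}^\infty\hat u(s)^2ds\le2\pi\int_0^\infty e^{-\lambda t}u^2\,dt .$$

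Multiply by $G_\lambda$ and use the Laplace transform of Proposition 1(a).

(b) Let $\bar x:=\langle x\rangle_\lambda\ge Y_\lambda$. Averaging (2) and using Jensen's inequality gives $(M+\lambda I)\bar x\ge\bar x^2$. Hence

$$(M+2\lambda I)\bar x\ge\bar x^2+\lambda Y_\lambda .$$

So the constant function $\lambda Y_\lambda$ is safe for the matrix $M+2\lambda I$. Its linear response tends to $Z_\lambda$. Apply Proposition 1(a) to that system and let $t\to\infty$.

(c) Put $V_\nu:=Z_\nu/\nu=G_{2\nu}G_\nu\bar f_\nu$. Using (4), (3), Cauchy–Schwarz and (b), in that order,

$$V_\nu-V_{2\nu}\le(G_\nu-G_{4\nu})G_{2\nu}\bar f_\nu=3\nu G_{4\nu}V_\nu\le3\sqrt{\Omega\,\nu G_{2\nu}(V_\nu^2)}\le3\sqrt{\Omega V_\nu}.$$

Therefore $\sqrt{V_\nu}\le\sqrt{V_{2\nu}}+3\sqrt\Omega\,\mathbf 1$. Iterating $j$ times and squaring gives

$$Z_{2^{-j}\nu}\le2^{-j}\big(2Z_\nu+18j^2\Omega\nu\mathbf 1\big).$$

With $j_0:=\lceil2\log_2\Omega\rceil$, it follows that $\sum_{j>j_0}Z_{2^{-j}\nu}\le2Z_\nu+C\nu\mathbf 1$.

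The left side of (c) is at most $2\sum_{j\ge0}\sum_{\nu<\lambda}Z_\nu Z_{2^{-j}\nu}$. The preceding estimate handles the terms with $j>j_0$. Each of the remaining $j_0+1\le CL$ values of $j$ contributes at most $2\sum_{\nu<\lambda}Z_\nu^2$, by Cauchy–Schwarz.

(d) Let $v_1,\dots,v_n$ be orthonormal eigenvectors of $M$ with eigenvalues $\sigma_l>0$. Since $M$ is a Z-matrix, the triangle inequality gives $M|v_l|\le\sigma_l|v_l|$. Proposition 1(d) then gives $|v_l|^TY_\nu\le\sigma_l\|v_l\|_1$. Expanding in the eigenbasis and using $\|v_l\|_1^2\le n$,

$$\|\nu G_\nu^2Y_\nu\|_1\le n\sum_{l=1}^n\frac{\nu\sigma_l}{(\nu+\sigma_l)^2}.$$

For each $l$, the sum of the fractions over $\nu$ is at most $\sum_\nu\min\{\nu/\sigma_l,\ \sigma_l/\nu\}\le4$. ∎

### C. Bounding Every Rearrangement

We describe a function of time by how much of its integral lies above each of a family of levels. This description is unchanged by rearrangement. For families of nonnegative vectors $\phi_\lambda$ and $F_\lambda$, let $\mathcal C(\phi_\lambda,F_\lambda)$ be the set of measurable $g\ge0$ such that

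$$\int_0^\infty(g(t)-\phi_\lambda)_+\,dt\le F_\lambda/K\qquad\text{for every }\lambda .$$

This set is convex and contains $0$. We define a class of sources $\mathcal S:=\mathcal C(\phi_\lambda,F_\lambda)$ and a class of responses $\mathcal R:=\mathcal C(H_\lambda,Y_\lambda/\lambda)$ by

$$\begin{aligned}
\psi_\nu&:=Z_\nu^2+\nu Z_\nu+n^{-1}\nu^2\eta_\nu\mathbf 1,\\
\phi_\lambda&:=\bar f_\lambda+Y_\lambda^2+\sum_{\nu<\lambda}\psi_\nu,\\
F_\lambda&:=\bar f_\lambda/\lambda+\sum_{\nu\ge\lambda}\big(Y_\nu^2/\nu+\eta_\nu Y_\nu\big),\\
H_\lambda&:=Y_\lambda+\sum_{\nu<\lambda}\big(Z_\nu+\nu\eta_\nu\mathbf 1\big).
\end{aligned}$$

The next lemma shows that the factor $K$ is lost only once, at the input. It is not lost again on each pass through the network.

**Lemma 4.** *There are absolute constants $C_1,C_2$ such that:*

*(a) $f\in eK\,\mathcal S$;*

*(b) if $g\in\mathcal S$, then $\mathcal Gg\in C_1\mathcal R$;*

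*(c) $\mathcal R$ is bounded in $L^\infty$, and if $y\in\mathcal R$, then $y^2\in C_2L\,\mathcal S$.*

*Proof.* (a) We have $e\bar f_\lambda\ge\lambda\int_0^{1/\lambda}f^\downarrow\ge f^\downarrow(1/\lambda)$. Since each $f_i$ has the same distribution as $f_i^\downarrow$,

$$\int(f-e\bar f_\lambda)_+=\int(f^\downarrow-e\bar f_\lambda)_+\le\int_0^{1/\lambda}f^\downarrow\le e\bar f_\lambda/\lambda\le eF_\lambda .$$

As $K\phi_\lambda\ge\bar f_\lambda$, this proves (a).

(b) We first show that

$$G_{4\lambda}F_\lambda\le CY_\lambda/\lambda,\qquad\nu G_{4\nu}Z_\nu\le Z_\nu .\tag{5}$$

The second inequality follows from $2\nu G_{4\nu}G_{2\nu}\le G_{2\nu}$. For the first, (3) gives $\nu G_\nu G_{4\lambda}\le2G_\lambda$ for all $\nu\ge\lambda$: use $3\lambda G_\lambda G_{4\lambda}\le G_\lambda$ if $\nu=\lambda$, and $G_{4\lambda}\le G_\lambda$ if $\nu\ge2\lambda$. With (4), this yields $G_{4\lambda}Y_\nu\le2Y_\lambda/\lambda$. Lemma 3(a) and (d) complete the proof of (5).

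Fix $\lambda$ and $g\in\mathcal S$. Split the integral defining $\mathcal Gg$ into the range $s\le1/\lambda$ and the ranges $1/(2\nu)<s\le1/\nu$ for $\nu<\lambda$. On the first range use $g\le\phi_\lambda+(g-\phi_\lambda)_+$. On the others use $g\le\phi_\nu+(g-\phi_\nu)_+$. Lemma 2 gives $(\mathcal Gg)(t)\le r(t)+C(T_1+T_2)$, where

$$r(t):=\int_0^{1/\lambda}P_s\,(g(t-s)-\phi_\lambda)_+\,ds,$$

$$T_1:=G_{4\lambda}\phi_\lambda+\sum_{\nu<\lambda}(G_{4\nu}-G_{8\nu})\phi_\nu,\qquad T_2:=\sum_{\nu<\lambda}\nu^3JG_{4\nu}^3F_\nu .$$

In $T_2$, the factor $K$ from Lemma 2 has cancelled the factor $1/K$ in the definition of $\mathcal S$. By Lemma 2 and (5), $\int r\le CY_\lambda/(K\lambda)$. It therefore suffices to prove $T_1+T_2\le CH_\lambda$.

For $T_2$, we use (5) and $\nu G_{4\nu}Y_\nu\le Z_\nu$ to obtain

$$\nu^3JG_{4\nu}^3F_\nu\le C\nu^2JG_{4\nu}^2Y_\nu\le C(Z_\nu+\nu\eta_\nu\mathbf 1).$$

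For $T_1$, consider first the part $\bar f_\nu+Y_\nu^2$ of $\phi_\nu$. Lemma 3(a) gives $G_{4\nu}(\bar f_\nu+Y_\nu^2)\le CY_\nu$. Since $G_{4\nu}-G_{8\nu}=4\nu G_{8\nu}G_{4\nu}$, this part contributes at most $C(Y_\lambda+\sum_{\nu<\lambda}Z_\nu)$.

The contribution of the remaining part telescopes to $\sum_{\nu<\lambda}G_{8\nu}\psi_\nu$. By Lemma 3(b), (5) and $\Omega\le n$,

$$G_{8\nu}\psi_\nu\le2Z_\nu+\nu\eta_\nu\mathbf 1 .$$

This proves (b).

(c) By (4),

$$0\le H_{2\nu}-H_\nu=G_{2\nu}(\bar f_{2\nu}-\bar f_\nu)+\nu\eta_\nu\mathbf 1\le Y_\nu+\nu\eta_\nu\mathbf 1 .$$

Thus $H_\nu$ increases to a finite limit $H_\infty$ as $\nu\to\infty$. Since $Y_\nu/\nu\to0$, every $y\in\mathcal R$ satisfies $y\le H_\infty$ almost everywhere. Entry by entry,

$$\int(y-H_\lambda)_+^2\,dt=2\int_{H_\lambda}^{H_\infty}\!\!\int(y-s)_+\,dt\,ds\le2\sum_{\nu\ge\lambda}(H_{2\nu}-H_\nu)\frac{Y_\nu}{K\nu}\le\frac{2F_\lambda}{K}.$$

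Lemma 3(d) gives $(\sum_{\nu<\lambda}\nu\eta_\nu)^2\le(8/n)\sum_{\nu<\lambda}\nu^2\eta_\nu$. Combined with Lemma 3(c), this shows that $H_\lambda^2\le CL\phi_\lambda$. The claim now follows from $y^2\le2H_\lambda^2+2(y-H_\lambda)_+^2$. ∎

**Theorem 1.** *Every admissible undirected relaxation with $n$ agents satisfies*

$$\Gamma\le C\sqrt{\log n}\,(1+\log\Omega).$$

*In particular, $\Gamma\le C(\log n)^{3/2}$. If the relaxation is also weakly coupled, then $\Gamma\le C\sqrt{\log n}$.*

*Proof.* Let $b$ be a nonzero subthreshold input such that $b^\downarrow$ does not trigger, and put $f:=kb$. By Lemma 1, $f^\downarrow$ is safe. Set

$$\delta:=\frac1{2C_1C_2L},\qquad\varepsilon:=\frac{\delta}{2eC_1K},$$

and define $y_0:=0$, $y_{j+1}:=\mathcal G(y_j^2+\varepsilon f)$. If $y_j\in\delta\mathcal R$, then Lemma 4 gives

$$y_{j+1}\in C_1\big(C_2L\delta^2+eK\varepsilon\big)\mathcal R=\delta\mathcal R .$$

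The iterates increase and are uniformly bounded, so they converge to a global solution of (2) with input $\varepsilon f$. By comparison and Lemma 1, $b/g$ does not trigger for any $g\ge\max\{1,1/\varepsilon\}$. Finally, $1/\varepsilon\le CKL$. ∎

The bound does not involve the edge weights, the spectral gap, the range of time scales in the network, or the duration of the input. One synchronized test therefore certifies all schedules, with a margin that depends only on $n$.

**Remark 1.** The last two bounds also hold for fractional contagion on a connected simple graph, where $A_{ij}=1/d_i$ for each of the $d_i$ neighbors $j$ of $i$. Replace agent $i$ by $d_i$ copies, and join copies of neighbors $i,j$ with weight $1/(d_id_j)$. This undirected network has at most $n^2$ agents, reproduces the original dynamics, and inherits admissibility and weak coupling.

## V. The Bounds Are Attained

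It is enough to construct examples for (2). Indeed, let $M'$ be an irreducible Z-matrix with positive diagonal that has a nonzero safe input. Let $A_{ij}:=-M'_{ij}$ for $i\ne j$, and take

$$k=1,\qquad\gamma=\epsilon,\qquad\tau_i=\epsilon(M'_{ii})^2/4 .$$

Then $M=\epsilon M'$, and by Proposition 1(d) the relaxation is admissible for small $\epsilon$. The rescaling $b(t)=\epsilon^2f(\epsilon t)$ preserves safety, and $b$ is subthreshold exactly when $f_i\le(M'_{ii})^2/4$ for all $i$.

For small $\epsilon$, every $\tau_i$ is also smaller than every positive entry of $A$. An agent whose input stays a fixed amount above $b_i^*$ activates [5, Prop. 2]. So in all the examples below, any triggered cascade reaches every agent.

### A. Focusing on a Tree

Let $D$ be a large integer. Truncate the 3-regular tree at depth $4D+1$ from a root $o$, and join its leaves in a cycle. This gives a 3-regular graph $\mathcal T$ with at most $6\cdot16^D$ nodes. Let $\Delta$ be its positive semidefinite Laplacian, and put $B_D:=\Delta+I/D$. For a set $E$ of nodes, write $q_s(E):=\sum_{i\in E}(e^{-sB_D})_{oi}$.

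Let $m:=\lfloor\sqrt D/40\rfloor$. For $0\le j<m$, define

$$t_j:=2D+40j\sqrt D,\qquad E_j:=\{i:|\operatorname{dist}(o,i)-t_j|<20\sqrt D\}.$$

These shells are disjoint and lie at distances between $D$ and $4D$ from $o$. Also $t_j+\sqrt D\le3D$. Let $E$ be their union.

**Lemma 5.** *Put $c_0:=e^{-3}/2$. Then $q_s(E_j)\ge c_0$ for $s\in[t_j,t_j+\sqrt D]$. Moreover, $\sum_{r\ge0}q_{2^{-r}s}(E)\le6$ for all $s\ge0$.*

*Proof.* We have $q_s(E)=e^{-s/D}\Pr(X_s\in E)$, where the walk $X$ starts at $o$ and crosses each incident edge at rate $1$.

On the infinite tree, its distance from $o$ is $s+N_s+2\ell_s$. Here $N$ is a martingale with $\mathbb EN_s^2=3s$, and $\ell_s$ is the time spent at $o$, with $\mathbb E\ell_\infty=2/3$. Doob's inequality gives

$$\mathbb E\sup_{s\le3D}|\operatorname{dist}(o,X_s)-s|\le6\sqrt D+4/3\le8\sqrt D .$$

With probability at least $1/2$, this supremum is at most $16\sqrt D$. On that event the walk stays within depth $4D$, where it agrees with the walk on $\mathcal T$. This proves the first claim.

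Reaching $E$ takes at least $D$ jumps, so Markov's inequality gives $q_s(E)\le3(s/D)e^{-s/D}$. The second claim follows by summing the inequality $ye^{-y}\le2\int_{y/2}^ye^{-w}dw$ over $y=2^{-r}s/D$. ∎

### B. Combining Time Scales at One Agent

We next attach a fast agent $0$ to a network that operates almost linearly. Let $B$ be a Z-matrix with $B\mathbf 1\ge0$ and $-B$ Hurwitz. Let $w\ge0$ be a vector, $\chi$ a vector with entries in $\{0,1\}$, and $W>0$. Consider the following instance of (2):

$$\dot x_0=-x_0+x_0^2+Ww^Tx,\qquad\dot x=-Bx+x^2+W^{-2}\chi x_0+W^{-1}\varphi(t).\tag{6}$$

Put $\xi:=B^{-1}\mathbf 1$ and $v(t):=\int_0^te^{-sB}\varphi(t-s)\,ds$.

**Lemma 6.** *(a) If $v\le\mathbf 1$, $W\ge5\|\xi\|_\infty$ and $\sup_tw^Tv+5w^T\xi/W\le1/4$, then the input in (6) is safe.*

*(b) If $w^Tv\ge1/4+\delta^2$ on an interval of length $\pi/\delta$ for some $\delta>0$, then it is not safe.*

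*Proof.* (a) Take $x_0=1/2$ and $x=v/W+5\xi/W^2$. Then $x^2+W^{-2}\chi x_0\le5W^{-2}\mathbf 1$ and $Ww^Tx\le1/4$, so this pair is a supersolution.

(b) Since $x\ge v/W$, we have $\dot x_0\ge(x_0-1/2)^2+\delta^2$ on the interval. This forces blow-up in time less than $\pi/\delta$. ∎

**Theorem 2.** *For every sufficiently large $n$, there are admissible undirected relaxations with at most $n$ agents of the following two kinds.*

*(i) A weakly coupled relaxation with $\Gamma_{\rm del}\ge c\sqrt{\log n}$. Its graph is unweighted and 3-regular, its thresholds are equal, and the gain is achieved with pulses of equal height.*

*(ii) A relaxation with $\Gamma_{\rm del}\ge c(\log n)^{3/2}$.*

*Proof.* (i) Take $M=B_D$, and give every agent a pulse of duration $1$ and height $1/D$. These pulses are subthreshold. When synchronized they are safe, because $\min\{t,1\}\mathbf 1/D$ is a supersolution.

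Now let the pulses in $E_j$ end at time $3D-t_j$, let all other pulses end at time $1$, and divide the heights by $g$. By Lemma 5, the linear response satisfies

$$u_o(3D)\ge\frac{c_0m}{gD}.$$

All pulses have ended by time $D$, and $P_t$ has row sums at most $1$. Cauchy–Schwarz therefore gives $P_{3D-s}(u(s)^2)\ge u(3D)^2$ for $s\in[D,3D]$. If the input is safe, Proposition 1(a) yields $2D\,u_o(3D)\le1$. It is thus unsafe whenever $g<2c_0m$. Taking $D$ to be a small multiple of $\log n$ proves (i).

(ii) Put $W:=4^D$. In (6), let $B$ be block diagonal, with $W^3$ copies of $2^{-r}B_D$ for each $r=0,\dots,D-1$. Let $\chi$ indicate the roots of all the copies, and put $w:=W^{-3}\chi$. Since $Ww=W^{-2}\chi$, the network is undirected. It is connected and has at most $e^{CD}$ agents. Moreover, $\|\xi\|_\infty\le D2^D$ and $w^T\xi\le D^22^D$.

Let $\varphi$ give a pulse of duration $1$ and height $1/48$ to every node in every copy of $E$. The input $\varphi/W$ is subthreshold, since the diagonal entries of $B$ exceed $3\cdot2^{-D}$. With synchronized pulses, $v\le\mathbf 1$, and Lemma 5 gives $w^Tv\le6/48=1/8$. By Lemma 6(a), this input is safe for large $D$.

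Now put $t_*:=3D2^D$. In each copy of $2^{-r}B_D$, let the pulses in $E_j$ end at time $t_*-2^rt_j$. Divide all heights by $g$. By Lemma 5, each of the $mD$ pairs $(j,r)$ contributes at least $c_0/(48g)$ to $w^Tv$ throughout $[t_*,t_*+\pi]$. By Lemma 6(b) with $\delta=1$, the input is unsafe whenever $g\le c_0mD/60$. This quantity is at least $cD^{3/2}$, and we may again take $D$ proportional to $\log n$. ∎

The two constructions correspond to the two factors in Theorem 1. A stimulus that sweeps inward at the speed of the social signal superposes about $\sqrt{\log n}$ shells. An agent that listens to subgroups with different response speeds can then superpose about $\log n$ such waves.

## VI. Timing Effects of Linear Order

Theorem 1 depends on the reciprocity of the interactions. Without it, each additional time scale requires only one additional agent.

**Theorem 3.** *Every admissible relaxation with $n$ agents satisfies $\Gamma_{\rm del}\le n$. For $n\ge3$, the supremum of $\Gamma_{\rm del}$ over admissible relaxations on weighted directed $n$-cycles is at least $n-1$.*

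*Proof.* Let $f$ consist of delayed pulses, and suppose that $f^\downarrow$ is safe. By comparison and time invariance, each of the $n$ single-agent inputs $f_ie_i$ is safe. Their average is $f/n$, which is safe by Proposition 1(c).

For the lower bound, fix $1\le g<n-1$ and choose $\theta<1/4$ with $\theta(n-1)/g>1/4$. In (6), index the entries of $x$ by $1,\dots,n-1$, and for small $\rho>0$ set

$$(Bx)_l:=\rho^l(x_l-x_{l+1}),\qquad x_n:=0,\qquad w:=e_1,\qquad\chi:=e_{n-1}.$$

The network is a directed cycle. Let each entry of $\varphi$ be a pulse of duration $1$ and height $\theta$. Choose a large $t_*$, and let the pulse of agent $l$ end at time $t_*-\rho^{1/2-l}$.

The entry $(e^{-sB})_{1l}$ is the probability that a pure birth chain, started at $1$ and leaving state $j$ at rate $\rho^j$, occupies $l$ at time $s$. As $\rho\to0$, it tends to $1$ uniformly for $s\in[\rho^{1/2-l},3\rho^{1/2-l}]$. After division of the heights by $g$, we therefore have

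$$w^Tv\ge\theta(n-1-o(1))/g\qquad\text{on }[t_*,\ t_*+\rho^{-1/2}].$$

For small $\rho$, Lemma 6(b) shows that this input is unsafe for every $W$.

The synchronized pulses of height $\theta$ give $v\le\theta\mathbf 1$. For $W$ large enough they are subthreshold, and they are safe by Lemma 6(a). ∎

Finally, the suppression observed in [5] can be of order $n$ even under the hypotheses of Theorem 1.

**Proposition 2.** *For $n\ge16$, there is an admissible, weakly coupled, undirected relaxation on the complete graph with the following property. Identical subthreshold pulses, one per agent, fail to trigger when sufficiently separated in time, but trigger when synchronized and divided by $n/16$.*

*Proof.* Take $M=(1+1/n)I-\mathbf 1\mathbf 1^T/n$, whose diagonal entries are $1$, and pulses of duration $1$ and height $1/8$.

For a single pulse, the bound $\|P_te_j\|_\infty\le e^{-t}+e^{-t/n}/n$ gives $\int\|u\|_\infty\,dt\le1/4$. Since $P_{t-s}u(s)\le u(t)$, we obtain $\mathcal G(u^2)\le u/4$. Proposition 1(b) gives $x\le2u\to0$. The basin of the origin is open, so the state also returns to the origin when the pulse is applied at any sufficiently small initial state. Hence sufficiently separated pulses are safe.

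Synchronized pulses of height $2/n$ give $x=y\mathbf 1$ with $y(1)\ge(2/n)e^{-1/n}>1/n$. After time $1$ we have $\dot y=y(y-1/n)$, so $y$ blows up. ∎

## VII. Conclusion

For NOD relaxations with a linearly stable neutral state and tipping points at most $1/6$, we have determined how much the timing of subthreshold inputs can improve on synchrony. The worst-case gain is of order $(\log n)^{3/2}$ on undirected networks, and of order $\sqrt{\log n}$ when they are weakly coupled. For delayed square pulses on directed networks it is of order $n$. Reciprocal interaction thus limits the vulnerability of a group to a carefully scheduled weak stimulus, while still allowing it to respond far more readily to simultaneous stimuli than to scattered ones.

The upper bounds concern the first activation in the deterministic model. They do not compare the sizes of partial cascades, and we have not optimized their constants. On directed networks, the optimal order of the gain remains open under weak coupling and for general rearrangements.
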